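\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Systematic resampling and the Monte Carlo rate]{On the loss of the Monte
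Carlo rate for systematic resampling with weakly informative observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error of particle filters with $N$ particles that approximate a
Feynman--Kac path integral with a small time step $\Delta$. We prove that
systematic resampling, although it has a well-defined continuous-time limit,
does not retain the Monte Carlo rate $N^{-1/2}$. For general Markov dynamics,
bounded potentials and $\Delta\le N^{-2/3}$, the root mean squared error is at
least $N^{-1/3-o(1)}$, provided only that one explicit covariance is non-zero.
Shuffling the particles before resampling does not restore the rate. For that
algorithm we prove a central limit theorem with an explicit variance, valid
however $N\to\infty$ and $\Delta\to0$. Its error is of exact order $N^{-1/4}$
when $\Delta\le N^{-1/2}$. In contrast, SSP resampling, and systematic
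resampling after a mean partition of the weights, have error $O(N^{-1/2})$ in
the continuous-time limit. The order in which particles are processed thus
determines the rate of convergence. The orders that fail are those with few
resampling events: the reciprocal of the overall resampling rate bounds the
variance from below.
\end{abstract}

\maketitle

\section{Introduction}

A particle filter \cite{gss} with $N$ particles is expected to have an error of
order $N^{-1/2}$, and the resampling scheme is usually thought to affect only
the constant. Systematic resampling \cite{madow,ccf} is a common default. It
needs one uniform random variable, and it gives each offspring number the
smallest possible variance; see \cite{cp} for background.

Differences between schemes are largest when the weights are nearly equal, as
they are when a continuous-time model is discretised with a small step
$\Delta$. Chopin, Singh, Soto and Vihola \cite{cssv} analysed this regime with
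$N$ fixed. They identified the limits of several schemes as $\Delta\to0$ and
ranked them by their overall resampling rate. On empirical grounds, they
recommended partitioning the weights about their mean before systematic
resampling. Their theory does not determine the error of the estimates. In their
experiments, $\sqrt N$ times the error appears to stabilise for four schemes,
and unmodified systematic resampling is not one of them.

The known negative results on systematic resampling concern a single step with a
specially arranged input. Douc, Capp\'e and Moulines \cite{dcm} gave an
alternating configuration for which the variance does not vanish as
$N\to\infty$. They observed in simulations that a random permutation removes the
problem, and suggested that such configurations are rare. Gerber, Chopin and
Whiteley \cite{gcw} gave a counterexample to almost sure consistency, and
proposed SSP resampling as a remedy. Multinomial resampling is known to
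deteriorate as the number of steps grows \cite{cssv,zwcl}, but it perturbs even
an equally weighted sample, which systematic resampling leaves intact. For
continuous-time systems that replace one particle at a time, the rate $N^{-1/2}$
is classical \cite{dmm,rousset}.

We show that systematic resampling loses this rate on the configurations that
the filter itself produces from an independent initial sample. Our results are
the following.
\begin{itemize}
\item Theorem \ref{thm:plain} shows that, with `plain' systematic resampling and
$\Delta\le N^{-2/3}$, the variance is at least $N^{-2/3-o(1)}$. A polynomial
loss occurs as soon as $\Delta\le N^{-b}$ for some $b>1/2$. No smoothness,
mixing or ellipticity is required. The result covers the normalising constant of
every stationary reversible model with a bounded non-constant potential.
Theorem \ref{thm:finite} removes the $o(1)$ on finite state spaces.
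\item Theorem \ref{thm:shuffle} gives the exact asymptotic variance, and a
central limit theorem, when the particles are shuffled before each resampling.
The variance is of order $\min\{N^{-1/2},(N\Delta)^{-1}\}$, with an explicit
transition at $\Delta\asymp N^{-1/2}$.
\item Section \ref{sec:rates} relates these results to resampling rates. Plain
systematic resampling has a limiting intensity, as conjectured in
\cite[Remark 12]{cssv}. Among all processing orders, the mean partition has the
\emph{largest} overall rate. A rate of order $N$ is necessary for a variance of
order $1/N$, and the mean partition attains that variance.
\end{itemize}
To our knowledge, this is the first proof that systematic resampling loses the
Monte Carlo rate in a general class of models.

We treat only filters that resample at every step. For the plain scheme our
results are lower bounds, and we do not prove a matching upper bound.

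\section{Discretised path integrals and particle filters}
\label{sec:model}

Let $(z_t)_{0\le t\le\tau}$ be a jointly measurable Markov process on a
measurable space $\X$, with $z_0\sim\mu$. Let $V\colon\X\to[0,1]$ and
$f\colon\X\to[-1,1]$ be measurable. Any bounded non-negative potential takes
this form after rescaling time. Time-dependent potentials and smoothing
functionals are included by enlarging the state. The target is
$\E[f(z_\tau)E_\tau]$, where $E_t\defeq\exp(-\int_0^tV(z_u)\ud u)$. We write
$\Pi$ for the smoothing law, $\ud\Pi\propto E_\tau\,\ud\P$.

For $\Delta=\tau/m\le1/2$, let $\xi_0,\ldots,\xi_m$ be a Markov chain with
initial law $\mu$ and kernels $M_1,\ldots,M_m$, which approximates $z$ in the
following sense.

\begin{assumption}\label{a:model}
The map $t\mapsto V(z_t)$ is continuous in $L^1$, and the chains can be coupled
with $z$ so that, as $\Delta\to0$,
\[
 \max_{k\le m}\E|V(\xi_k)-V(z_{k\Delta})|+\E|f(\xi_m)-f(z_\tau)|\to0 .
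\]
\end{assumption}

The second requirement is trivial for exact transitions. Both hold for the
Euler--Maruyama scheme of a diffusion with bounded Lipschitz coefficients when
$V$ and $f$ are continuous, which is the setting of \cite{cssv}. The model
enters our results through
\[
 \bar V_t\defeq\frac{\E[V(z_t)E_t]}{\E[E_t]},\qquad
 \sigma_t^2\defeq\frac{\E[(V(z_t)-\bar V_t)^2E_t]}{\E[E_t]},\qquad
 \rho_t\defeq\E\big[(V(z_t)-\bar V_t)f(z_\tau)E_\tau\big].
\]
These are continuous in $t$, and $|\rho_t|\le\sigma_t\le1$. Note that
$\rho_0=\Cov(V(z_0),f(z_\tau)E_\tau)$.

Put $G\defeq e^{-\Delta V}$ and $\phi\defeq(1-G)/\Delta$, so that $0\le\phi\le1$
and $|\phi-V|\le\Delta$. Let
\[
 \gamma_k(\psi)\defeq\E\Big[\psi(\xi_k)\prod_{j<k}G(\xi_j)\Big],\quad
 \eta_k\defeq\frac{\gamma_k}{\gamma_k(1)},\quad
 g_k(x)\defeq\E\Big[f(\xi_m)\prod_{k<j<m}G(\xi_j)\Bigm|\xi_k=x\Big].
\]

The particle filter starts from independent $X_0^i\sim\mu$, for
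$i\in[N]\defeq\{1,\ldots,N\}$. Write $\eta_k^N$ for the empirical measure of
$X_k^{1:N}$, and $\F_k$ for the history before the resampling at step $k$. At
that step, particle $i$ has weight $w_k^i\defeq G(X_k^i)/\eta_k^N(G)$ and
receives $n_k^i$ children, where $\sum_in_k^i=N$. All schemes below are
\emph{unbiased}: $\E[n_k^i\mid\F_k]=w_k^i$. The children are listed in
increasing order of their parents' indices, and move independently according to
$M_{k+1}$. The unbiased estimate of $\gamma_k$ is
\[
 \gamma_k^N\defeq Z_k^N\eta_k^N,\qquad
 Z_k^N\defeq\prod_{j<k}\eta_j^N(G)\in[e^{-\tau},1].
\]
We omit the step index when it is fixed.

\begin{definition}[Systematic resampling with order $\varpi$]\label{def:syst}
Given a permutation $\varpi$ of $[N]$, draw $U$ uniformly from $[0,1)$. For each
$i$, give the particles $\varpi(1),\ldots,\varpi(i)$ a total of
$\lfloor U+\sum_{j\le i}w^{\varpi(j)}\rfloor$ children. The scheme is
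\begin{enumerate}[(i)]
\item \emph{plain} if $\varpi$ is the identity;
\item \emph{shuffled} if $\varpi$ is drawn uniformly and independently at each
step;
\item \emph{mean partitioned} if $\varpi$ lists all weights $w^i\le1$ before all
weights $w^i>1$.
\end{enumerate}
\end{definition}

The plain scheme is the textbook algorithm. The shuffled scheme also arises when
the ancestor indices are permuted to make them exchangeable, as suggested for
particle Markov chain Monte Carlo in \cite{adh}; see \cite{fjlm} for
alternatives.

\section{Level crossings and resampling rates}
\label{sec:rates}

\subsection{Systematic resampling as a random level}

Fix a step, and label the particles in processing order. Define
\begin{equation}\label{eq:y}
 y^i\defeq\frac{1-w^i}{\Delta}=\frac{\phi(X^i)-\eta^N(\phi)}{\eta^N(G)},
 \qquad S^i\defeq\sum_{j\le i}y^j .
\end{equation}
Then $|y^i|<2$ and $S^0=S^N=0$. Let $\T\defeq\R/\Delta^{-1}\Z$, and let
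$I^i\subset\T$ be the image of the interval
$[S^{i-1}\wedge S^i,S^{i-1}\vee S^i)$. This is an arc of length $|y^i|$. The
\emph{level} $u\defeq U/\Delta$ is uniform on $\T$, and Definition
\ref{def:syst} reads
\begin{equation}\label{eq:offspring}
 n^i=1+\lfloor\Delta(u-S^i)\rfloor-\lfloor\Delta(u-S^{i-1})\rfloor
    =1-\sgn(y^i)\one_{I^i}(u).
\end{equation}
So a particle is removed at every upcrossing of the level by the path $S$, and
one is duplicated at every downcrossing. For $|g|\le1$, let
\[
 L\defeq\sum_i\one_{I^i},\qquad J[g]\defeq\sum_ig(X^i)\sgn(y^i)\one_{I^i},
\]
and write $\|\cdot\|$ for the $L^2$ norm on $\T$ with respect to arc length. The
resampling error of a set $A$ of particles is
$R^A\defeq\sum_{i\in A}(n^i-w^i)g(X^i)$. By \eqref{eq:offspring}, averaging over
$U$ gives
\begin{equation}\label{eq:onestep}
 \E_U(R^A)^2\le\Delta\|L\|^2,\qquad
 \E_U(R^{[N]})^2=\Var_U J[g](u)\ge\Delta\|J[g]\|^2-4\Delta^2N^2 .
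\end{equation}

\subsection{The overall resampling rate}

Assumption 2 of \cite{cssv} concerns weights proportional to $e^{-\Delta v^i}$.
It asks that $\Delta^{-1}$ times the probability of each outcome other than the
identity converges as $\Delta\to0$, and is uniformly bounded for bounded
$v^{1:N}$. The sum of the limits is the \emph{overall resampling rate}
$\iota^*$. The proofs for this section are in Appendix \ref{app:rates}.

\begin{proposition}\label{prop:intensity}
Systematic resampling with any fixed order $\varpi$ satisfies this assumption.
With $\bar v\defeq N^{-1}\sum_iv^i$ and
$s^i\defeq\sum_{j\le i}(v^{\varpi(j)}-\bar v)$,
\[
 \iota^*=\max_is^i-\min_is^i\le\sum_{i}(v^i-\bar v)_+ .
\]
Equality holds if the values $v^i\ge\bar v$ are processed first.
\end{proposition}

For i.i.d.\ non-constant $v^i$, the plain scheme has a rate of order $\sqrt N$,
against order $N$ for the mean partition. A low rate has been advocated for
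schemes that replace one particle at a time \cite{cssv,agjp}. Beyond that class
it can be harmful, as the next inequality shows. It is an elementary analogue of
the kinetic uncertainty relation of statistical physics \cite{dtb}. Let
\[
 \rho_k^N\defeq\gamma_k^N(\phi g_k)-\eta_k^N(\phi)\gamma_k^N(g_k)
 =\frac{Z_{k+1}^N}{N}\sum_ig_k(X_k^i)y_k^i
\]
be the particle estimate of $\rho_{k\Delta}$.

\begin{proposition}\label{prop:uncertainty}
For any unbiased scheme, let $\mathcal N$ be the expected number of steps at
which some $n_k^i\ne1$. Then
\[
 \big(\Var\gamma_m^N(f)+\tau\Delta\big)\,\mathcal N
 \ge\Big(\Delta\sum_{k<m}\E|\rho_k^N|\Big)^2 .
\]
\end{proposition}

When the estimates $\rho_k^N$ are consistent, the right-hand side tends to
$(\int_0^\tau|\rho_t|\ud t)^2$. Unless this vanishes, a variance of order $1/N$
in the continuous-time limit requires at least of order $N$ resampling events.

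\subsection{Schemes that retain the Monte Carlo rate}

The following simple bounds serve as a benchmark. They hold for every model, and
however the children are listed.

\begin{proposition}\label{prop:upper}
With SSP resampling, $\Var\gamma_m^N(f)\le(1+4\tau)/N$. With mean partitioned
systematic resampling, $\Var\gamma_m^N(f)\le(1+4\tau)/N+4\tau\Delta$.
\end{proposition}

\section{Lower bounds for plain systematic resampling}
\label{sec:plain}

Our main result is that no such bound holds for the plain scheme.

\begin{theorem}\label{thm:plain}
Suppose that Assumption \ref{a:model} holds and $\rho_0\ne0$. Let
$1/2<a<b\le2/3$. There is $N_0$ such that, with plain systematic resampling,
\[
 \Var\gamma_m^N(f)\ge N^{2a-2}\qquad
 \text{for all }N\ge N_0\text{ and }\Delta\le N^{-b}.
\]
In particular, for every $\varepsilon>0$ and all large $N$, the variance is at
least $N^{-2/3-\varepsilon}$ whenever $\Delta\le N^{-2/3}$.
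\end{theorem}

The loss extends to the bias of the log-likelihood estimate and to normalised
estimates.

\begin{corollary}\label{cor:plain}
Suppose that Assumption \ref{a:model} holds, and let $1/2<a<b\le2/3$. With plain
systematic resampling, the following hold for all large $N$ and
$\Delta\le N^{-b}$.
\begin{enumerate}[(i)]
\item If $\E_\Pi V(z_0)\ne\mu(V)$, then
$\E\log Z_m^N\le\log\gamma_m(1)-\frac12N^{2a-2}$.
\item If $\Cov_\Pi(V(z_0),f(z_\tau))\ne0$, then
$\E(\eta_m^N(f)-\eta_m(f))^2\ge N^{2a-2}$.
\end{enumerate}
\end{corollary}

On a finite state space, neither the $\varepsilon$ nor the condition on $\rho_0$
is needed.

\begin{theorem}\label{thm:finite}
Let $z$ be a time-homogeneous Markov chain on a finite set, simulated exactly.
Suppose that $V(z_t)$ is not almost surely constant for some $t\le\tau$. There
are $c>0$ and $N_0$ such that, with plain systematic resampling,
\[
 \max_{x\in\X}\Var\gamma_m^N(\one_{\{x\}})\ge cN^{-2/3}\qquad
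 \text{for all }N\ge N_0\text{ and }\Delta\le cN^{-2/3}.
\]
\end{theorem}

The proofs are in Appendix \ref{app:plain}.

\begin{remark}\label{rem:heuristic}
The exponent has the following heuristic explanation. If the path $S$ has width
$D$, then events occur at rate $D$, and each changes about $N/D$ particles. Sums
over particles therefore gain variance at rate $N^2/D$. The plain scheme keeps
the particles in order, so $S$ itself consists of such sums. This gives
$D^2\approx N^2/D$, that is, $D\approx N^{2/3}$.
\end{remark}

\section{A central limit theorem for shuffled systematic resampling}
\label{sec:shuffle}

Shuffling resets the width of $S$ to order $\sqrt N$ at every step. The error
can then be found exactly. Define
\[
 \Psi(a)\defeq a\sum_{j\in\Z\setminus\{0\}}\int_0^1
 e^{-2\pi^2j^2a^2x(1-x)}\,\ud x,\qquad a>0 .
\]

\begin{theorem}\label{thm:shuffle}
Suppose that Assumption \ref{a:model} holds, that $\sigma_t>0$ for almost every
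$t$, and that $\rho_t\ne0$ for some $t$. Put
\[
 s_{N,\Delta}^2\defeq\frac1{\sqrt N}\int_0^\tau\frac{\rho_t^2}{\sigma_t}\,
 \Psi\big(\sigma_t\Delta\sqrt N\big)\,\ud t .
\]
With shuffled systematic resampling, as $N\to\infty$ and $\Delta\to0$ in any
manner,
\[
 \frac{\Var\gamma_m^N(f)}{s_{N,\Delta}^2}\to1\qquad\text{and}\qquad
 \frac{\gamma_m^N(f)-\gamma_m(f)}{s_{N,\Delta}}\to N(0,1)
 \quad\text{in distribution.}
\]
Moreover, $s_{N,\Delta}^2\asymp\min\{N^{-1/2},(N\Delta)^{-1}\}$, and
\[
 s_{N,\Delta}^2\sim
 \begin{cases}
 \displaystyle\sqrt{\frac{\pi}{2N}}\int_0^\tau\frac{\rho_t^2}{\sigma_t}\,\ud t
   &\text{if }N\Delta^2\to0,\\[3mm]
 \displaystyle\frac1{3N\Delta}\int_0^\tau\frac{\rho_t^2}{\sigma_t^2}\,\ud t
   &\text{if }N\Delta^2\to\infty .
 \end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app:shuffle}. The constant $\sqrt{\pi/2}$ is the
expected integral of the squared local time of a standard Brownian bridge. No
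non-lattice condition on the law of $V(z_t)$ is needed.

\begin{remark}
Suppose that the discretisation bias is of exact order $\Delta$. A root mean
squared error $\varepsilon$ then costs of order $\varepsilon^{-4}$ particle moves
with shuffled systematic resampling, against $O(\varepsilon^{-3})$ with SSP
resampling.
\end{remark}

\section{Example: reversible dynamics}

Let $z$ be stationary and reversible, with a strongly continuous semigroup on
$L^2(\mu)$ and generator $\mathcal A$. Take exact transitions, $f\equiv1$, and
any $V$ that is not $\mu$-almost surely constant. Assumption \ref{a:model} holds
by strong continuity, and $\sigma_t>0$ for all $t$.

The operator $H\defeq V-\mathcal A$ is self-adjoint and $H1=V$. Let $\lambda$ be
distributed according to the spectral measure of $H$ at the function $1$. Then
$\Var\lambda=\Var_\mu V>0$, and the Feynman--Kac formula gives
\[
 \rho_0=\langle H1,e^{-\tau H}1\rangle
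       -\langle H1,1\rangle\langle1,e^{-\tau H}1\rangle
       =\Cov(\lambda,e^{-\tau\lambda})<0 .
\]
For $\Delta\le1/N$, the normalising constant estimate therefore has the following
root mean squared error.
\begin{center}
\begin{tabular}{ll}
\hline
SSP, or mean partitioned systematic & at most of order $N^{-1/2}$\\
Plain systematic & at least $N^{-1/3-o(1)}$\\
Shuffled systematic & exactly of order $N^{-1/4}$\\
\hline
\end{tabular}
\end{center}
This includes the Ornstein--Uhlenbeck model with a box potential used in the
experiments of \cite{cssv}.

\section{Discussion}

A non-degenerate continuous-time limit does not guarantee the Monte Carlo rate,
even when every offspring number has minimal variance. Systematic resampling
makes few replacements, but it groups them into rare events, and within an event
they push the estimate in the same direction. The mean partition separates these
events. This proves the recommendation of \cite{cssv} in a strong form: for fine
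discretisations the partition improves the exponent of $N$.

Two questions about the plain scheme remain open. We expect the exponent $2/3$ to
be exact. A proof would need upper bounds on the crossing numbers of a path
driven by its own past crossings. The balance in Remark \ref{rem:heuristic} is
the fixed point of $h\mapsto1-h/2$, the scaling rule for random walks in random
scenery \cite{ks} and their iterates \cite{gpw}. Secondly, Theorem
\ref{thm:plain} says nothing when $\Delta\ge N^{-1/2}$, where $S$ winds around
the circle $\T$.

\appendix

\section{Proofs for Section \ref{sec:rates}}
\label{app:rates}

Throughout the appendices, $c$ and $C$ denote positive constants that do not
depend on $N$ or $\Delta$, and may change from line to line.

We start with the usual martingale decomposition \cite{dm}, applied to part of
the population. For $B\subset[N]$, the \emph{family} $B_k\subset[N]$ consists of
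the particles at step $k$ that descend from the initial particles in $B$. Put
$\Gamma_k^B(\psi)\defeq Z_k^N\sum_{i\in B_k}\psi(X_k^i)$.

\begin{lemma}\label{lem:variance}
Fix $k\le m$ and $|\psi|\le1$. Let $h_k\defeq\psi$, and for $j<k$ let
$\tilde g_j\defeq M_{j+1}h_{j+1}$ and $h_j\defeq G\tilde g_j$. For any unbiased
scheme,
\[
 \Gamma_k^B(\psi)=|B|\gamma_k(\psi)+W+\sum_{j<k}Z_{j+1}^NR_j,\qquad
 R_j\defeq\sum_{i\in B_j}(n_j^i-w_j^i)\tilde g_j(X_j^i).
\]
Here $W$ and the terms of the sum are centred and pairwise orthogonal, and
$\E W^2\le|B|$.
\end{lemma}

For $k=m$ and $\psi=f$ we have $\tilde g_j=g_j$.

\begin{proof}
Since $\Gamma_j^B(h_j)=Z_{j+1}^N\sum_{i\in B_j}w_j^i\tilde g_j(X_j^i)$, we have
\[
 \Gamma_{j+1}^B(h_{j+1})-\Gamma_j^B(h_j)=Z_{j+1}^NR_j+W_j,
\]
where $W_j$ is $Z_{j+1}^N$ times the sum over $B_{j+1}$ of
$h_{j+1}(\text{child})-\tilde g_j(\text{parent})$. These two terms are successive
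martingale increments. This gives the decomposition, with
$W=\Gamma_0^B(h_0)-|B|\mu(h_0)+\sum_jW_j$, and shows that
$\E\Gamma_j^B=|B|\gamma_j$ for every $j$.

Let $q_j\defeq M_{j+1}(h_{j+1}^2)-\tilde g_j^2\ge0$. The children move
independently, and $Z_{j+1}^N\le1$ and $G\le1$. Hence
\[
 \E W_j^2\le\E\Big[Z_{j+1}^N\sum_{i\in B_j}w_j^iq_j(X_j^i)\Big]
 =|B|\gamma_j(Gq_j)\le|B|\big(\gamma_{j+1}(h_{j+1}^2)-\gamma_j(h_j^2)\big).
\]
Adding $\Var\Gamma_0^B(h_0)\le|B|\gamma_0(h_0^2)$ yields
$\E W^2\le|B|\gamma_k(\psi^2)\le|B|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intensity}]
By rescaling $\Delta$ we may take $v^{1:N}\in[0,1]^N$. The probability of any
change is at most $\Delta\sum_i|y^i|\le2N\Delta$, which gives the uniform bound.

For small $\Delta$, all $S^i$ lie in $(-\frac1{2\Delta},\frac1{2\Delta})$, and we
represent $u$ in this interval. Let $A\defeq\{i\in\{0,\ldots,N\}:S^i>u\}$. By
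\eqref{eq:offspring}, $n^i=1+\one_A(i-1)-\one_A(i)$. Thus outcomes other than the
identity correspond to non-empty proper subsets $A$, and such a set has
probability $\Delta(\min_{i\in A}S^i-\max_{i\notin A}S^i)_+$. These probabilities
sum to $\Delta(\max_iS^i-\min_iS^i)$. As $S^i\to s^i$, the limits exist and
$\iota^*$ is as stated.

A closed path has a range no larger than the sum of its upward steps. Equality
holds if it first rises and then falls.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uncertainty}]
Let $Y_k\defeq N^{-1}Z_{k+1}^N\sum_i(n_k^i-1)g_k(X_k^i)$. Then
$\E[Y_k\mid\F_k]=-\Delta\rho_k^N$ and $|\rho_k^N|\le1$. By Lemma
\ref{lem:variance}, $\sum_k\E Y_k^2\le\Var\gamma_m^N(f)+m\Delta^2$. Also $Y_k=0$
unless some $n_k^i\ne1$. The Cauchy--Schwarz inequality now gives
$\Delta\sum_k\E|\rho_k^N|\le\sum_k\E|Y_k|\le(\mathcal N\sum_k\E Y_k^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
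For SSP resampling, $n^i\in\{\lfloor w^i\rfloor,\lfloor w^i\rfloor+1\}$ and the
$n^i$ are negatively associated \cite[Section 3.4.3]{gcw}. Given $\F_k$, we
therefore have $\Var n^i\le|w^i-1|\le2\Delta$ and $\Cov(n^i,n^j)\le0$ for
$i\ne j$. Since $\sum_in^i$ is constant, for $|g^i|\le1$,
\[
 \Var\Big(\sum_in^ig^i\Big)=-\frac12\sum_{i\ne j}\Cov(n^i,n^j)(g^i-g^j)^2
 \le2\sum_i\Var n^i\le4N\Delta .
\]
With a mean partition, $S$ rises to a height of at most $N$ and then falls. So
$L\le2(1+N\Delta)$ and $\int L\le2N$, and \eqref{eq:onestep} bounds the same
variance by $4N\Delta(1+N\Delta)$. In both cases, apply Lemma \ref{lem:variance}.
\end{proof}

\section{Proofs for Section \ref{sec:plain}}
\label{app:plain}

In this appendix the scheme is plain. It preserves order, so families of
consecutive intervals of $[N]$ are again consecutive intervals, possibly empty.
Let
\[
 Q_n\defeq\Delta\sum_{k<n}\E\|L_k\|^2 .
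\]

\subsection{Outline of the proof of Theorem \ref{thm:plain}}

By Lemma \ref{lem:variance} and \eqref{eq:onestep}, for any $n\le m$,
\begin{equation}\label{eq:lower}
 e^{2\tau}N^2\Var\gamma_m^N(f)\ge\Delta\sum_{k<n}\E\|J_k[g_k]\|^2-4n\Delta^2N^2 .
\end{equation}
We bound the sum from below in three steps.
\begin{itemize}
\item Proposition \ref{prop:crossings} shows that $Q_n$ is large. If it were
small, then $S$ would be narrow, and a narrow path has many crossings.
\item The terms of $J_k[g_k]$ have both signs and could cancel. Lemma
\ref{lem:compare} excludes this when $g_k$ and $y$ are positively correlated on
\emph{every} short block of particles.
\item Proposition \ref{prop:local} supplies that property, through a law of large
numbers for blocks of length $\log^2N$ over a short initial period.
\end{itemize}

\subsection{The proof}

\begin{proposition}\label{prop:crossings}
Let $s,t>0$ and $n\le m$. Suppose that $\Var\phi(\xi_k)\ge s$ for at least
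$t/\Delta$ of the steps $k<n$. Then $N+Q_n\ge c(tN^2)^{2/3}$, where $c$ depends
only on $s$ and $\tau$.
\end{proposition}

\begin{proof}
Let $D\defeq\lceil\sqrt{N+Q_n}\rceil$. Since $t\le\tau$, we may assume that
$D\le c_1N$, for a small constant $c_1\le1$ chosen below. Fix one of the given
steps $k$. By Lemma \ref{lem:variance} and \eqref{eq:onestep},
\begin{equation}\label{eq:partial}
 \Var\Gamma_k^B(\psi)\le D^2\qquad\text{for all }B\subset[N]\text{ and }|\psi|\le1 .
\end{equation}
From now on take $\psi\defeq\phi-\eta_k(\phi)$, so that $\gamma_k(\psi)=0$.

We first bound the total length of the arcs. By \eqref{eq:y},
\[
 \sum_i|y^i|\ge N\big(\eta_k^N(\psi^2)-\eta_k^N(\psi)^2\big)
 \ge\Gamma_k^{[N]}(\psi^2)-\frac{e^{2\tau}}{N}\Gamma_k^{[N]}(\psi)^2 .
\]
As $\gamma_k(\psi^2)\ge e^{-\tau}s$, it follows that
\begin{equation}\label{eq:length}
 \E\sum_i|y^i|\ge N(e^{-\tau}s-e^{2\tau}c_1^2).
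\end{equation}

Next we locate the arcs. Split $[N]$ into at most $2N/D$ intervals of at most $D$
elements each. For such an interval $B$, let $A$ be the set of indices preceding
it, and let $S_B\defeq\sum_{i\in A_k}y^i$. By \eqref{eq:y},
\[
 Z_{k+1}^NS_B=\Gamma_k^A(\psi)-\frac{|A_k|}{N}\Gamma_k^{[N]}(\psi),
 \qquad Z_k^N|B_k|=\Gamma_k^B(1).
\]
Hence \eqref{eq:partial} gives $\E S_B^2\le CD^2$ and $\E|B_k|^2\le CD^2$. The
arcs of $B_k$ have total length at most $2|B_k|$. They lie in the image of
$[-r_B,r_B]$, where $r_B\defeq|S_B|+2|B_k|$. Let $I\subset\T$ be the image of
$[-\lambda D,\lambda D]$. Then
\[
 \E\int_{\T\setminus I}L_k\le\sum_B2\,\E\big[|B_k|\one(r_B>\lambda D)\big]
 \le\sum_B\frac{2\,\E[|B_k|r_B]}{\lambda D}\le\frac{CN}{\lambda}.
\]
Choose $c_1$ small and $\lambda$ large. Then \eqref{eq:length} gives
$\E\int_IL_k\ge cN$, and the Cauchy--Schwarz inequality gives
$\E\|L_k\|^2\ge cN^2/D$. Summing over $k$ yields $D^2\ge Q_n\ge ctN^2/D$.
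\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:compare}
Let $K\ge1$, $\alpha\in(0,1]$ and $|g|\le1$. Suppose that $[N]$ is split into
intervals $A$ with $|A|\le3K$ and $\sum_{i\in A}g(X^i)y^i\ge\alpha K$. Then
$\|L\|\le C\alpha^{-2}K\|J[g]\|$, with $C$ universal.
\end{lemma}

\begin{proof}
Let $S_A\defeq S^{\min A-1}$. The arcs of $A$ have total length at most $6K$, and
lie within distance $6K$ of $S_A$. Let $\chi(u)\defeq\exp(-\alpha|u|/(144K))$,
where $|u|$ is the distance to $0$ in $\T$. For $u$ in an arc of $A$ and any
$x\in\T$,
\[
 \Big|\frac{\chi(u-x)}{\chi(S_A-x)}-1\Big|\le e^{\alpha/24}-1\le\frac\alpha{12}.
\]
Consequently
\[
 (J[g]*\chi)(x)\ge\sum_A\chi(S_A-x)\Big(\alpha K-6K\frac\alpha{12}\Big)
 =\frac{\alpha K}2\sum_A\chi(S_A-x).
\]
If $x$ lies in an arc of $A$, then $\chi(S_A-x)\ge1/2$. Therefore
\[
 0\le L(x)\le6K\sum_A\chi(S_A-x)\le\frac{12}\alpha(J[g]*\chi)(x).
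\]
Young's inequality and $\int\chi\le288K/\alpha$ finish the proof.
\end{proof}

To control short blocks, we must rule out that one resampling event changes a
large part of a block. For $x_{1:\ell}\in[0,1]^\ell$ with partial sums $T_q$,
define the \emph{flatness}
\[
 \kappa(x_{1:\ell})\defeq\max_{a_0,a_1\in\R}
 \#\{q\in[\ell]:|T_q-a_0-a_1q|\le2\}.
\]

\begin{lemma}\label{lem:flat}
If $x_1,\ldots,x_\ell\in[0,1]$ are i.i.d.\ with variance at least $s>0$, then
$\E\kappa\le C_s\ell^{5/6}$, where $C_s$ depends only on $s$.
\end{lemma}

\begin{proof}
Suppose that $q_1<q_2<q_3$ are counted for the same line. Put $d_1=q_2-q_1$ and
$d_2=q_3-q_2$. Then
\[
 \Big|\frac{d_2(T_{q_2}-T_{q_1})-d_1(T_{q_3}-T_{q_2})}{d_1+d_2}\Big|\le4 .
\]
For a fixed triple, the expression inside the absolute value is a sum of
independent terms, each with range at most one. Its variance is at least
$s(d_1\wedge d_2)/2$. By the Berry--Esseen theorem, the inequality has
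probability at most $C(d_1\wedge d_2)^{-1/2}$. Summing over triples gives
$\E\binom\kappa3\le C\ell^{5/2}$. Now use $(\kappa-2)_+^3\le6\binom\kappa3$ and
Jensen's inequality.
\end{proof}

Let $K\defeq\lceil\log^2N\rceil$. A \emph{block} is an interval $B\subset[N]$
with $K\le|B|<2K$.

\begin{proposition}\label{prop:local}
For $s,\beta,\delta>0$ there is $N_0$ with the following property. Suppose that
$N\ge N_0$, $n\le m$, $n\Delta\le N^{-\beta}$, and $\Var\phi(\xi_j)\ge s$ for all
$j<n$. Then for every $k<n$, every block $B$ and every $|\psi|\le1$,
\[
 \P\Big(\Big|\sum_{i\in B_k}\psi(X_k^i)-|B|\,\E\psi(\xi_k)\Big|>2\delta|B|\Big)
 \le N^{-4}.
\]
\end{proposition}

\begin{proof}
\emph{A construction of the filter.} Let $\xi^1,\ldots,\xi^N$ be independent
copies of the chain. Call the initial particle $i$ \emph{founder} $i$, and place
it at $\xi_0^i$. If founder $i$ has children at step $j$, its first child becomes
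founder $i$ and moves to $\xi_{j+1}^i$. If it has none, it is dead from then on.
All other children move using fresh randomness. The filter has the correct law.
We include $\xi_j^{1:N}$ in $\F_j$, whether or not the founders are alive.

A \emph{change} at step $j$ is an index $i\in B_j$ with $n_j^i\ne1$. A step with
at least one change is a \emph{hit}. Let $e_j$ be the number of changes before
step $j$. The number of dead founders of $B$, plus the number of non-founders in
$B_j$, is at most $e_j$. Thus
\[
 \Big|\sum_{i\in B_k}\psi(X_k^i)-\sum_{i\in B}\psi(\xi_k^i)\Big|\le e_k .
\]
By Hoeffding's inequality, the second sum is within $\delta|B|$ of its mean
except with probability $2e^{-\delta^2K/2}=o(N^{-4})$. It remains to show that
$\P(e_k>\delta|B|)=o(N^{-4})$.

\emph{The effect of one hit.} Fix $\ell$. Cut $B$ into
$\lfloor|B|/\ell\rfloor$ \emph{windows} of $\ell$ consecutive founders, and a
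remainder. Call step $j<n$ \emph{$\ell$-regular} if the flatnesses of the
sequences $(\phi(\xi_j^i))_{i\in\text{window}}$ sum to at most
$2C_s\ell^{-1/6}|B|$. This event belongs to $\F_j$. By Lemma \ref{lem:flat} and
Hoeffding's inequality, it fails with probability at most $e^{-c(\ell,s)K}$.

Call a window \emph{intact} if its founders are all alive and occupy consecutive
positions. Any other window has a dead founder, or a non-founder between two of
its founders. So at most $e_j$ windows are not intact, and at most
$\ell e_j+\ell+e_j$ members of $B_j$ lie outside intact windows.

Consider an intact window at positions $p+1,\ldots,p+\ell$, and let $T_q$ be the
partial sums of its values of $\phi$. By \eqref{eq:y},
\[
 S^{p+q}=S^p+\frac{T_q-q\,\eta_j^N(\phi)}{\eta_j^N(G)} .
\]
If $p+q$ is a change, then $S^{p+q}$ is within distance $2$ of a real
representative of the level $u$. When $1/\Delta>2\ell+4$, that representative is
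the same for all $q$. Since $\eta_j^N(G)\le1$, the number of changes in the window
is at most its flatness. At an $\ell$-regular step we therefore have
\begin{equation}\label{eq:growth}
 e_{j+1}\le(\ell+2)e_j+\ell+2C_s\ell^{-1/6}|B| .
\end{equation}

\emph{A bounded number of hits.} Let $r\defeq\lceil5/\beta\rceil$ and
$\delta_r\defeq\delta$. For $p=r,r-1,\ldots,1$, choose $\ell_p$ with
$2C_s\ell_p^{-1/6}\le\delta_p/3$, and put
$\delta_{p-1}\defeq\delta_p/(3\ell_p+6)$. These numbers do not depend on $N$. For
large $N$ we have $\ell_p\le\delta_pK/3$ and $1/\Delta\ge N^\beta>2\ell_p+4$ for
every $p$.

Suppose that there are at most $r$ hits before step $k$, and that for each $p$
the $p$th of them is $\ell_p$-regular. By \eqref{eq:growth} and induction, the
first $p$ hits make at most $\delta_p|B|$ changes. Hence $e_k\le\delta|B|$.

We bound the probability that this supposition fails. A hit at most doubles the
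family. So, as long as at most $r$ hits have occurred, step $j$ is a hit with
conditional probability at most $2\Delta|B_j|\le\Lambda\Delta$ given $\F_j$,
where $\Lambda\defeq2^{r+2}K$. Summing over the times of the first $r+1$ hits,
the probability of more than $r$ hits is at most
\[
 (n\Delta\Lambda)^{r+1}\le(\Lambda N^{-\beta})^{r+1}=o(N^{-4}).
\]
For $p\le r$, the probability that the $p$th hit occurs before step $k$ and is
not $\ell_p$-regular is at most $n\Delta\Lambda e^{-c(\ell_p,s)K}=o(N^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Replacing $f$ by $-f$ if necessary, assume that $\rho_0>0$. Choose $a'\in(a,b)$,
and put
\[
 \beta\defeq2-3a'>0,\qquad n\defeq\lfloor N^{-\beta}/\Delta\rfloor .
\]
All statements below hold for large $N$, uniformly in $\Delta\le N^{-b}$. Since
$\beta<1/2<b$, we have $N^{-\beta}/2\le n\Delta\le N^{-\beta}$ and $n\le m$. By
Assumption \ref{a:model}, uniformly in $k<n$,
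\begin{equation}\label{eq:cov}
 \Cov\big(\phi(\xi_k),g_k(\xi_k)\big)
 =\Cov\Big(\phi(\xi_k),f(\xi_m)\prod_{k<j<m}G(\xi_j)\Big)\to\rho_0 .
\end{equation}
So these covariances are at least $\rho_0/2$, and
$\Var\phi(\xi_k)\ge s\defeq\rho_0^2/4$. As $2a'>1$, Proposition
\ref{prop:crossings} gives
\begin{equation}\label{eq:Q}
 Q_n\ge cN^{2a'} .
\end{equation}

Split $[N]$ into blocks and fix $k<n$. Apply Proposition \ref{prop:local} with
$\delta\defeq\rho_0/24$ to every block and to $\psi\in\{1,\phi,g_k,\phi g_k\}$.
Outside an event of probability at most $4N^{-3}$, all the resulting estimates
hold. Then $|B_k|\le3K$ for every block. Summing over blocks gives
$|\eta_k^N(\phi)-\E\phi(\xi_k)|\le2\delta$. Therefore, for every block,
\[
 \eta_k^N(G)\sum_{i\in B_k}g_k(X_k^i)y_k^i
 =\sum_{i\in B_k}\big(\phi g_k-\eta_k^N(\phi)g_k\big)(X_k^i)
 \ge|B|\Big(\frac{\rho_0}2-6\delta\Big)\ge\frac{\rho_0K}4 .
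\]
So Lemma \ref{lem:compare} applies with $\alpha=\rho_0/4$. On the exceptional
event we use $\|L_k\|^2\le2N^2$. Hence
\[
 \E\|L_k\|^2\le CK^2\,\E\|J_k[g_k]\|^2+8/N .
\]
Combining this with \eqref{eq:Q} and \eqref{eq:lower} gives
\[
 e^{2\tau}N^2\Var\gamma_m^N(f)\ge\frac{cN^{2a'}}{\log^4N}-4N^{3a'-b}.
\]
Since $3a'-b<2a'$ and $a<a'$, the right-hand side exceeds $e^{2\tau}N^{2a}$ for
large $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plain}]
(i) For $f\equiv1$ we have $\rho_0=\E[E_\tau](\E_\Pi V(z_0)-\mu(V))$. For
$x,x_0\in(0,1]$,
\[
 \log x\le\log x_0+(x-x_0)/x_0-(x-x_0)^2/2 .
\]
Take $x=Z_m^N$ and $x_0=\gamma_m(1)$, take expectations, and apply Theorem
\ref{thm:plain}.

(ii) Let $f_m\defeq(f-\eta_m(f))/2$. Then $|f_m|\le1$ and
$|\eta_m^N(f)-\eta_m(f)|\ge|\gamma_m^N(f_m)|$. The proof of Theorem
\ref{thm:plain} uses the test function only through its bound and
\eqref{eq:cov}. For $f_m$, the limit in \eqref{eq:cov} is
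$\frac12\E[E_\tau]\Cov_\Pi(V(z_0),f(z_\tau))\ne0$, so that proof applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By continuity, $\Var V(z_t)$ is bounded away from zero on an interval. For large
$N$ and small $\Delta$, Proposition \ref{prop:crossings} then gives
$Q_m\ge cN^{4/3}$.

Let $\mathcal A$ be the generator matrix, and regard $G$ as a diagonal matrix.
The map $f\mapsto g_k$ is $e^{\Delta\mathcal A}(Ge^{\Delta\mathcal A})^{m-k-1}$.
Its inverse has norm at most $e^{\tau(1+\|\mathcal A\|_\infty)}$ for the supremum
norm. Write $g_k^x$ for the image of $\one_{\{x\}}$. Every indicator function is
thus a linear combination of the $g_k^x$ with bounded coefficients.

Particles in the same state have the same value of $y$, so
$L_k=\sum_x|J_k[\one_{\{x\}}]|$. It follows that
$\|L_k\|^2\le C\sum_x\|J_k[g_k^x]\|^2$. By \eqref{eq:lower},
\[
 N^2\sum_x\Var\gamma_m^N(\one_{\{x\}})\ge cN^{4/3}-C\Delta N^2,
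\]
which proves the claim when $\Delta N^{2/3}$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{thm:shuffle}}
\label{app:shuffle}

We first record the behaviour of $\Psi$. For $q>0$, the sum
$a\sum_{j\ne0}e^{-2\pi^2j^2a^2q}$ is at most $(2\pi q)^{-1/2}$, and tends to this
value as $a\to0$. The quantity $a^2\int_0^1e^{-2\pi^2j^2a^2x(1-x)}\ud x$ is at
most $2/(\pi j)^2$, and tends to $1/(\pi j)^2$ as $a\to\infty$. By dominated
convergence,
\begin{equation}\label{eq:psi}
 \Psi(0+)=\int_0^1\frac{\ud x}{\sqrt{2\pi x(1-x)}}=\sqrt{\frac\pi2},
 \qquad\lim_{a\to\infty}a\Psi(a)=\frac13 .
\end{equation}
Thus $(1+a)\Psi(a)$ extends to a positive continuous function on $[0,\infty]$.
Together with $|\rho_t|\le\sigma_t\le1$ and dominated convergence, this proves
the claims about the order and the two limiting forms of $s_{N,\Delta}^2$.

\subsection{One resampling step}

Fix numbers $y^{1:N}$ and $g^{1:N}$ with $\sum_iy^i=0$, $|y^i|<2$ and
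$|g^i|\le1$. Let $R\defeq\sum_i(n^i-w^i)g^i$ be the error of shuffled systematic
resampling with weights $w^i=1-\Delta y^i$. Now
$S^i=\sum_{j\le i}y^{\varpi(j)}$. Write $\|\cdot\|_p$ for the $L^p$ norm of a
random variable, and put
\[
 \sigma^2\defeq\frac1N\sum_i(y^i)^2,\qquad\varrho\defeq\frac1N\sum_ig^iy^i,\qquad
 \theta_*\defeq\max\{\Delta,N^{-1/2}\},\qquad v\defeq\frac{N\Delta}{\theta_*}.
\]

\begin{proposition}\label{prop:step}
We have $\E R^2\le Cv$, with $C$ universal. Along any sequence of such data with
$N\to\infty$, $\Delta\to0$ and $\liminf\sigma>0$, and for every $\varepsilon>0$,
\[
 \E R^2=\Delta N^{3/2}\frac{\varrho^2}\sigma\Psi(\sigma\Delta\sqrt N)+o(v),
 \qquad\E\big[R^2\one(R^2>\varepsilon N/\theta_*)\big]=o(v).
\]
\end{proposition}

The proof expands $R$ in a Fourier series in the level, as is customary for
randomly shifted lattice rules \cite{ll}. Let
$e_\theta(x)\defeq\exp(\sqrt{-1}\,\theta x)$. We need two lemmas on sampling
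without replacement.

\begin{lemma}\label{lem:transform}
Let $\zeta^{1:N}$ be complex numbers with sum zero. For $p\in\{2,4\}$ and all
$\theta\in\R$,
\[
 \Big\|\sum_i\zeta^{\varpi(i)}e_\theta(S^{i-1})\Big\|_p
 \le C\sqrt N\,\|\zeta^{\varpi(1)}\|_p .
\]
\end{lemma}

\begin{proof}
Let $\bar\zeta^i\defeq\E[\zeta^{\varpi(i)}\mid\varpi(1),\ldots,\varpi(i-1)]$. This
is the mean of a sample of size $N-i+1$ drawn without replacement. A convex
function of a sample sum has no larger expectation without replacement than with
replacement \cite[Theorem 4]{hoeffding}. Applied to the real and imaginary parts,
this gives $\|\bar\zeta^i\|_p\le C(N-i+1)^{-1/2}\|\zeta^{\varpi(1)}\|_p$. So
$\sum_i\bar\zeta^ie_\theta(S^{i-1})$ obeys the stated bound, by the triangle
inequality. The remainder is a martingale whose increments have $L^p$ norm at
most $2\|\zeta^{\varpi(1)}\|_p$, and Burkholder's inequality applies.
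\end{proof}

\begin{lemma}\label{lem:char}
Fix $A\ge1$. Along a sequence as in Proposition \ref{prop:step}, uniformly over
$2\pi\Delta\le|\theta|\le A\theta_*$,
\[
 \sum_{n=0}^{N-1}\E e_\theta(S^n)
 =N\int_0^1e^{-\theta^2\sigma^2Nx(1-x)/2}\,\ud x+o(\theta_*^{-2}),
\]
and the main term is $O(\theta_*^{-2})$.
\end{lemma}

\begin{proof}
The main term is at most $\min\{N,8/(\theta\sigma)^2\}$, which is
$O(\theta_*^{-2})$. It differs by at most $2$ from $\sum_{n<N}b_n$, where
$b_n\defeq\exp(-\theta^2\sigma^2n(N-n)/(2N))$. Write $n'\defeq n\wedge(N-n)$, and
fix $\Lambda\ge1$.

For uniformly bounded populations with variance bounded away from zero,
$S^n/(\sigma\sqrt{n(N-n)/N})$ is asymptotically standard normal as $n'\to\infty$
\cite{hajek}. Characteristic functions then converge locally uniformly. If
instead $n'$ stays bounded, both $\E e_\theta(S^n)$ and $b_n$ tend to one,
because $\theta\to0$. Arguing along subsequences, we get
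$\E e_\theta(S^n)-b_n\to0$ uniformly over $n'\le\Lambda\theta_*^{-2}$. These
terms contribute an error $o(\theta_*^{-2})$.

If $\theta_*=N^{-1/2}$, there are no other terms. If $\theta_*=\Delta$, then
$|\theta|\ge\theta_*$, and we use the bound
\begin{equation}\label{eq:tail}
 |\E e_\theta(S^n)|\le\exp(-\theta^2\sigma^4n'/1024),\qquad|\theta|\le1/2 .
\end{equation}
It shows that the other terms contribute at most $Ce^{-c\Lambda}\theta_*^{-2}$,
and the same is true of the corresponding $b_n$. Letting $\Lambda\to\infty$
proves the lemma.

It remains to prove \eqref{eq:tail}. Since $S^N=0$, we may take $n\le N/2$. Let
$q\defeq\lceil\sigma^2n/64\rceil\le n$. For $i\le q$, pair the positions $i$ and
$n+i$, and put $d_i\defeq y^{\varpi(i)}-y^{\varpi(n+i)}$. Given everything except
the orders within these pairs, those orders are independent and uniform. So
\[
 |\E e_\theta(S^n)|\le\E\prod_{i\le q}|\cos(\theta d_i/2)|
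 \le\E\prod_{i\le q}(1-\theta^2d_i^2/16).
\]
Reveal the pairs one at a time. The sum of $(y^j-y^{j'})^2$ over all ordered
pairs $(j,j')$ is $2N^2\sigma^2$. Removing $2(i-1)$ particles reduces it by at
most $64(i-1)N\le N^2\sigma^2$. Hence $d_i^2$ has conditional mean at least
$\sigma^2$, and the last expectation is at most $(1-\theta^2\sigma^2/16)^q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $\Theta\defeq2\pi\Delta\Z\setminus\{0\}$. By \eqref{eq:offspring}, as a
function of the level,
\[
 R=-\Delta\sum_{\theta\in\Theta}T(\theta)e_{-\theta}(u)\quad\text{in }L^2(\T),
 \qquad
 T(\theta)\defeq\sum_ig^{\varpi(i)}\int_{S^{i-1}}^{S^i}e_\theta(x)\,\ud x .
\]
In particular $\E R^2=\Delta^2\sum_{\theta\in\Theta}\E|T(\theta)|^2$, and
$|T(\theta)|\le2N$.

\emph{A bound at all frequencies.} Let $\omega^i\defeq e_\theta(y^i)-1$. Let $a$
and $b$ be the averages of $\omega^i$ and of $g^i\omega^i$. The average of
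$|\omega^i|^2$ equals $-2\operatorname{Re}a\le2|a|$, and so $|b|^2\le2|a|$. If
$a=0$, then $T(\theta)=0$. Otherwise put $\zeta^i\defeq(g^i-b/a)\omega^i$. These
numbers sum to zero, and $\|\zeta^{\varpi(1)}\|_2\le2+|b/a|\sqrt{2|a|}\le4$. The
sum $\sum_i\omega^{\varpi(i)}e_\theta(S^{i-1})$ telescopes to zero. Therefore
\[
 \sqrt{-1}\,\theta\,T(\theta)=\sum_i\zeta^{\varpi(i)}e_\theta(S^{i-1}).
\]
If $|\theta|\le1$, then $|a|\ge\theta^2\sigma^2/4$ and
$|\omega^i|\le2|\theta|$, so $|\zeta^i|\le C/\sigma$. Lemma \ref{lem:transform}
gives
\begin{equation}\label{eq:T}
 \|T(\theta)\|_2\le\frac{C\sqrt N}{|\theta|}\quad(\theta\ne0),\qquad
 \|T(\theta)\|_4\le\frac{C\sqrt N}{\sigma|\theta|}\quad(0<|\theta|\le1).
\end{equation}

For $A\ge1$, write $R=R'+R''$, where $R'$ contains the frequencies
$|\theta|\le A\theta_*$. There are at most $A\theta_*/(\pi\Delta)$ of these. By
\eqref{eq:T},
\begin{equation}\label{eq:high}
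 \E(R'')^2\le C\Delta^2N\sum_{\theta\in\Theta,\,|\theta|>A\theta_*}\theta^{-2}
 \le\frac{Cv}A .
\end{equation}
Take $A=1$. If $\theta_*=\Delta$, then $R'=0$. Otherwise $|T|\le2N$ gives
$\E(R')^2\le C\Delta N^{3/2}=Cv$. This proves that $\E R^2\le Cv$.

\emph{Low frequencies.} Fix $A$, and let $\theta\in\Theta$ with
$|\theta|\le A\theta_*$. The numbers $g^i\int_0^{y^i}e_\theta(x)\ud x$ are
bounded by $2$ and have average $\varrho+O(\theta)$. Centring them and applying
Lemma \ref{lem:transform} gives
\[
 \big\|T(\theta)-(\varrho+O(\theta))H(\theta)\big\|_2\le C\sqrt N,
 \qquad H(\theta)\defeq\sum_{i=0}^{N-1}e_\theta(S^i).
\]
Because $S^N=0$, the difference $S^j-S^i$ has the law of $S^{(j-i)\bmod N}$. Thus
$\E|H(\theta)|^2=N\sum_{n<N}\E e_\theta(S^n)$. Since $\theta_*\to0$, Lemma
\ref{lem:char} yields, uniformly in these $\theta$,
\[
 \E|T(\theta)|^2=\varrho^2N^2\int_0^1e^{-\theta^2\sigma^2Nx(1-x)/2}\,\ud x
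 +o(N\theta_*^{-2}).
\]
Multiply by $\Delta^2$ and sum over the low frequencies. The errors add up to
$o(v)$. The main term is at most $CN/\theta^2$, so extending its sum to all of
$\Theta$ adds $O(v/A)$. The extended sum is
$\Delta N^{3/2}\varrho^2\Psi(\sigma\Delta\sqrt N)/\sigma$. By \eqref{eq:high},
letting $A\to\infty$ proves the expansion of $\E R^2$.

\emph{Large values.} For fixed $A$ we have $\E(R')^4=O(Nv)$. Indeed, if
$\theta_*=N^{-1/2}$, then $|R'|\le A\sqrt N$ and $\E(R')^2\le Cv$. If
$\theta_*=\Delta$, then $v=N$, and \eqref{eq:T} gives
$\|R'\|_4\le CA\sqrt N/\sigma$. Hence
\[
 \E\big[R^2\one(R^2>\varepsilon N/\theta_*)\big]
 \le4\,\E(R'')^2+\frac{16\,\theta_*}{\varepsilon N}\E(R')^4\le\frac{Cv}A+o(v),
\]
and we let $A\to\infty$.
\end{proof}

\subsection{The proof}

Apply Proposition \ref{prop:step} conditionally on $\F_k$ at each step. With
Lemma \ref{lem:variance}, its first claim gives
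\[
 \Var\gamma_k^N(\psi)\le\frac1N+\frac{C\tau}{N\theta_*}\to0,
\]
uniformly in $k\le m$ and $|\psi|\le1$. Since $Z_k^N\ge e^{-\tau}$, the estimates
$\eta_k^N(\psi)$ are uniformly consistent as well.

Let $R_k$ be the resampling error at step $k$ for the function $g_k$, and put
$D_k\defeq Z_{k+1}^NR_k/N$. Fix $t<\tau$ with $\sigma_t>0$, and let
$k=\lfloor t/\Delta\rfloor$. By consistency and Assumption \ref{a:model}, the
quantities $\sigma$ and $\varrho$ at step $k$ satisfy
\[
 \sigma\to\sigma_t,\qquad Z_{k+1}^N\varrho=\rho_k^N\to\rho_t
 \qquad\text{in probability.}
\]
By the continuity noted after \eqref{eq:psi},
$\Psi(\sigma\Delta\sqrt N)/\Psi(\sigma_t\Delta\sqrt N)\to1$ in probability.
Proposition \ref{prop:step}, applied along almost surely convergent subsequences,
now gives
\begin{gather*}
 \frac{N\theta_*}\Delta\E[D_k^2\mid\F_k]
 -\theta_*\sqrt N\,\frac{\rho_t^2}{\sigma_t}\Psi(\sigma_t\Delta\sqrt N)\to0,\\
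 \frac{N\theta_*}\Delta\E\big[D_k^2\one(N\theta_*D_k^2>\varepsilon)\bigm|\F_k\big]
 \to0
\end{gather*}
in probability. Each term here is bounded by a universal constant. For the
conditional expectations this is the first claim of Proposition \ref{prop:step}.
For the deterministic term it follows from $\Psi(a)\le C/(1+a)$ and
$|\rho_t|\le\sigma_t\le1$.

Integrate over $t\in[0,\tau)$, and recall that
$s_{N,\Delta}^2\asymp1/(N\theta_*)$. By dominated convergence, for every
$\varepsilon>0$,
\[
 \frac1{s_{N,\Delta}^2}\sum_{k<m}\E[D_k^2\mid\F_k]\to1,\qquad
 \frac1{s_{N,\Delta}^2}\sum_{k<m}
 \E\big[D_k^2\one(|D_k|>\varepsilon s_{N,\Delta})\bigm|\F_k\big]\to0
 \qquad\text{in }L^1 .
\]
These are the conditional variance and Lindeberg conditions of the martingale
central limit theorem \cite[Corollary 3.1]{hh}. So $\sum_kD_k/s_{N,\Delta}$ is
asymptotically standard normal, and its variance tends to one. By Lemma
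\ref{lem:variance}, $\gamma_m^N(f)-\gamma_m(f)$ differs from $\sum_kD_k$ by an
orthogonal centred term with variance at most $1/N=o(s_{N,\Delta}^2)$. \qed

\end{document}
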